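\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\gu}{\underline{g}}
\newcommand{\go}{\overline{g}}
\newcommand{\ki}{k_{\infty}}
\newcommand{\ku}{\underline{k}}
\begin{document}

\title{Biexponential equilibria in the Ramsey model: classification, global extension and the Chichilnisky limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ekeland, Long and Zhou constructed local equilibrium strategies for the Ramsey model with two discount rates $\delta>r$. Putting $r=0$ in the equations, they obtained one-sided strategies for the Chichilnisky criterion. For smooth utilities of consumption and capital, we classify the local equilibria at every steady state strictly inside their interval. We prove that suitably chosen ones exist on a two-sided interval independent of $r$, and converge as $r\to0$. One limit is the one-sided strategy, completed by rest on the other side, and there is a continuum of other limits. Suppose further that the utilities depend on consumption only and satisfy Inada conditions, that production is strictly concave, and that a sign condition holds which is automatic when the two utilities coincide. Then every local equilibrium extends to all positive capital stocks. The extension may have finitely many additional rest points. These cannot always be avoided, but they can be for small $r$ if the production function has a maximum.
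\end{abstract}

\section{Introduction}

Exponential discounting gives almost no weight to remote generations, and this has long been held against it as a guide to saving. Let the capital $k$ and the consumption $c$ of an economy be related by
\begin{equation}
\frac{dk}{dt}=f(k)-c. \label{dyn}
\end{equation}
Chichilnisky \cite{Chi} proposed to add to the usual discounted utility a term which depends only on the long run:
\begin{equation}
I_0=\int_0^\infty e^{-\delta t}u(c,k)\,dt+\beta\lim_{t\to\infty}U(c(t),k(t)),\qquad \beta>0. \label{I0}
\end{equation}
Along each convergent path, $I_0$ is the limit as $r\to0$ of the biexponential criterion
\begin{equation}
I_r=\int_0^\infty e^{-\delta t}u(c,k)\,dt+\beta r\int_0^\infty e^{-rt}U(c,k)\,dt,\qquad 0<r<\delta. \label{Ir}
\end{equation}
Every biexponential criterion with positive weights and distinct rates has this form, up to a constant factor.

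These criteria are time-inconsistent: a plan which is best today will be revised tomorrow. Following Strotz \cite{Str} and Phelps and Pollak \cite{PP}, one looks instead for a feedback $c=\sigma(k)$ from which no planner wishes to deviate if all later planners obey it. In continuous time this was done by Karp \cite{Karp}, who found an interval of candidate steady states, and by Ekeland and Lazrak \cite{EL1,EL2}, who proved local existence for logarithmic utility and two exponentials.

Ekeland, Long and Zhou \cite{ELZ} treated general $u$ and $U$. They introduced two functions $\gu_r$ and $\go_r$, recalled in (\ref{gs}) below. Their Theorem 11 states that if $f'(\ki)$ lies between $\gu_r(\ki)$ and $\go_r(\ki)$, then $I_r$ has an equilibrium converging to $\ki$, defined on some neighbourhood of $\ki$. Their Theorem 15 gives, under the same condition with $r=0$, an equilibrium for $I_0$ defined on one side of $\ki$. (Their weight $\alpha$ is related to ours by $\beta=\alpha/((1-\alpha)\delta)$.) The second theorem is obtained by substituting $r=0$ in the equations. It is not shown that the equilibria converge, or even that their domains do not shrink to a point, and one side of $\ki$ is lost on the way.

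Asheim and Ekeland \cite{AE} later studied the game for $I_0$ directly. They found that the long-run term can lead to conservation when the initial stock is large, but has no effect when it is small: the discounted optimum is then the only equilibrium path. Cao and Werning \cite{CW} constructed global equilibria for a related savings game with a linear return. The recent existence theory of L\"u, Ma and Wang \cite{LMW} concerns finite horizons. It gives continuous equilibria when the noise is nondegenerate wherever the state can move, and set-valued solutions in general.

In the present paper we strengthen both theorems of \cite{ELZ}. To describe the results, suppose that $\gu<f'<\go$ at $\ki$, for the relevant value of $r$. For the local results, the opposite order gives the mirror image.

First, for general $u$ and $U$ and each $r>0$, we find all the local equilibria converging to $\ki$ (Theorem \ref{T1}). There is exactly one on the left. On the right there is a one-parameter family of $C^\infty$ ones, and a single one which arrives in finite time.

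Second, we prove that these equilibria extend to all of $]0,\infty[$ (Theorem \ref{T2}). Here we assume that the utilities depend on $c$ only and satisfy Inada conditions, that $f''<0$, and that $f'>\gu_r$ on the left of $\ki$ and $f'<\go_r$ on its right. If $u=U$, the last condition is that of \cite{ELZ}. The extension may have finitely many further rest points, and an example shows that they can be unavoidable.

Third, we carry out the passage to the limit, for general $u$ and $U$ and under the hypothesis of \cite{ELZ}, taken with strict inequalities (Theorem \ref{T3}). This is our main result. For small $r$ there are $C^\infty$ equilibria on a fixed two-sided interval which converge, at rate $r$, to the strategy of \cite{ELZ} on the right of $\ki$ and to rest on the left. If the interval reaches a saddle point of the Ramsey problem, the rate is exactly $\sqrt r$. Other equilibria with the same steady state have other limits.

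For utilities of consumption as above, Theorem \ref{T4} describes all possible limits. It also shows that, for small $r$ and if $f$ has a maximum, a single smooth equilibrium leads to $\ki$ from every positive stock. Starting from a small stock, the limiting payoff is then strictly higher than that of the discounted optimum. So the conclusion of \cite{AE} for small stocks does not carry over to the limit of the games $I_r$.

The paper is organized as follows. Section 2 fixes the assumptions and recalls the Ramsey problem. In Section 3 we define equilibria and reduce their equations to a planar system, in which the limit $r\to0$ is an explicit singular perturbation. Section 4 treats the biexponential case and Section 5 the Chichilnisky limit. We do not treat the borderline steady states where $f'=\gu_r$ or $f'=\go_r$.

\section{The Ramsey problem}

The function $f$ is concave and $C^\infty$ on $]0,\infty[$, with $f(0+)\ge0$, $f'(0+)=\infty$ and $\lim_{k\to\infty}f'(k)\le0$. We write
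\[
\Omega=\{k\mid f(k)>0\}=\,]0,k_M[,\qquad k_M\le\infty .
\]
The point $\ki$ is always in $\Omega$. The functions $u$ and $U$ are $C^\infty$ on $]0,\infty[^2$, with
\[
u_c>0,\quad u_{cc}<0,\quad U_c\ge0,\quad U_{cc}\le0 .
\]
The letter $C$ denotes positive constants, which may change from line to line.

We use the drift $v=f(k)-c$ as the control, and put $L_1(k,v)=u(f(k)-v,k)$. The Ramsey problem is to maximise $\int_0^\infty e^{-\delta t}L_1\,dt$. Its Euler equation is
\begin{equation}
\dot k=v,\qquad \dot v=F(k,v):=\frac{v\,\partial_{kv}L_1-\delta\,\partial_vL_1-\partial_kL_1}{-\partial_{vv}L_1}. \label{F}
\end{equation}
So the trajectories of a nonvanishing feedback $v=w(k)$ are extremals when
\begin{equation}
ww'=F(k,w). \label{Eu}
\end{equation}

The function $F(k,0)$ is a positive multiple of $\delta-u_k/u_c-f'$, where the derivatives of $u$ are taken at $(f(k),k)$. At a zero $\ku$ of this function, differentiating (\ref{F}) gives
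\begin{equation}
\partial_vF(\ku,0)=\delta. \label{trace}
\end{equation}
If $\partial_kF(\ku,0)>0$, then $(\ku,0)$ is a saddle of (\ref{F}). Its stable manifold is locally the graph of a smooth solution $w$ of (\ref{Eu}), with $w(\ku)=0$ and $w'(\ku)<0$. We call this solution the \emph{Ramsey branch}. When $u$ depends on $c$ only, it is the classical optimal feedback (see \cite{Ek}).

\section{Time-inconsistency}

\subsection{Equilibrium strategies}

In this section $0\le r<\delta$.

\begin{definition}
A \emph{Markov strategy} on an interval $I\subset\,]0,\infty[$ is a continuous function $\sigma:I\to\,]0,\infty[$ whose drift $v=f-\sigma$ is $C^1$ wherever it is nonzero, and whose trajectories stay in $I$ and have a limit in $I$. The zeros of $v$ are the \emph{rest points}. A trajectory follows $\dot k=v(k)$ until it meets a rest point, and then stays there. We say that $\sigma$ \emph{converges to} $\ki$ if all its trajectories do.
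\end{definition}

The stopping rule matters only where $v$ is not Lipschitz. It says that a planner who is told to consume $f(k)$ leaves the stock at $k$.

Let $V_1(k)$ and $V_2(k)$ be the two terms of $I_r$ along the trajectory starting from $k$, and let $V=V_1+V_2$. These functions are locally bounded. Let $J_\varepsilon(k,c)$ be the value of $I_r$ when the constant $c$ is consumed on $[0,\varepsilon]$ and $\sigma$ is applied afterwards.

\begin{definition}
The strategy $\sigma$ is an \emph{equilibrium} if
\[
\limsup_{\varepsilon\to0+}\frac{J_\varepsilon(k,c)-V(k)}{\varepsilon}\le0
\]
for all $k\in I$ and all $c>0$ which keep the stock in $I$ for small times.
\end{definition}

For $C^1$ strategies this is the definition of \cite{EL1,ELZ}.

\subsection{The HJB approach}

Put $\delta_1=\delta$, $\delta_2=r$, and
\[
\Lambda(k,v)=\beta U(f(k)-v,k),\qquad L_2=r\Lambda,\qquad L=L_1+L_2 .
\]
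The payoffs from resting at $k\in\Omega$ are $S_1=L_1(k,0)/\delta$ and $S_2=\Lambda(k,0)$. Their sum $S$ does not depend on $r$.

A \emph{branch} of $\sigma$ is a component of $\{v\ne0\}$. Its \emph{foot} is the rest point to which its trajectories converge. As in \cite{ELZ}, the equations on a branch with foot $\kappa$ are
\begin{gather}
vV_i'=\delta_iV_i-L_i(k,v)\quad(i=1,2),\qquad V_1'+V_2'=-L_v(k,v), \tag{HJB}\label{HJB}\\
V_i(k)\to S_i(\kappa)\quad\text{as }k\to\kappa. \tag{BC}\label{BC}
\end{gather}

\begin{proposition}\label{P1}
Let $\sigma$ be a strategy with finitely many rest points. If it is an equilibrium, its payoffs satisfy (\ref{HJB}) and (\ref{BC}) on each branch.

Conversely, suppose each branch carries a $C^1$ solution $(V_1,V_2)$ of (\ref{HJB}) and (\ref{BC}). Suppose also that, whenever the other end of a branch is a rest point, $V_1+V_2-S$ has a nonpositive limit there. Then $V_1,V_2$ are the payoffs of $\sigma$, and $\sigma$ is an equilibrium.
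\end{proposition}

\begin{proof}
Along a trajectory the payoffs satisfy
\[
V_i(k)=\int_0^Te^{-\delta_it}L_i\,dt+e^{-\delta_iT}V_i(k(T)).
\]
So they are $C^1$ on each branch and solve the first two equations of (\ref{HJB}). They satisfy (\ref{BC}), because trajectories starting near the foot stay near it. The difference $D$ of two solutions satisfies $D(k)=e^{-\delta_iT}D(k(T))$. Letting $k(T)$ tend to the foot, we get $D=0$.

Now let $w=f(k)-c$, and let $k_\varepsilon=k+\varepsilon w+o(\varepsilon)$ be the stock at the end of the deviation. We have
\begin{equation}
\frac{J_\varepsilon-V(k)}{\varepsilon}=L(k,w)-\delta V_1(k_\varepsilon)-rV_2(k_\varepsilon)+\frac{V(k_\varepsilon)-V(k)}{\varepsilon}+o(1). \label{quot}
\end{equation}
On a branch this tends to $L(k,w)-L(k,v)+(w-v)V'(k)$. By concavity, the limit is nonpositive for all $w$ if and only if $V'=-L_v(k,v)$.

Let $k$ be a rest point. The choice $w=0$ changes nothing, and any other choice leads into a branch. If $V-S$ has a negative limit at $k$ along this branch, then (\ref{quot}) tends to $-\infty$. If the limit is zero, then $V$ is continuous on that side, with $V'\to-L_v(k,0)$ and $\delta V_1+rV_2=L-vL_v\to L(k,0)$. Hence (\ref{quot}) tends to $L(k,w)-L(k,0)-wL_v(k,0)\le0$.
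\end{proof}

\subsection{The Euler-type equations}

We measure payoffs by their excess over resting: $X_i=V_i-S_i$ and $X=V-S$. For $k\in\Omega$ and $v<f(k)$, define
\begin{align*}
m&=-L_{vv}>0,\qquad P=-L_v-S'(k),\qquad E=L-vL_v-L(k,0)\ge0,\\
G&=\delta P-E_k+(\delta-r)S_2'(k)+r\,\frac{E+(\delta-r)\bigl(\Lambda(k,v)-\Lambda(k,0)\bigr)}{v}.
\end{align*}
We have $E_v=mv$ and $P_v=m$. All these functions are smooth in $(k,v,r)$, including at $v=0$ and at $r=0$.

\begin{proposition}\label{P2}
On a subinterval of $\Omega$ where $v$ is $C^1$ and nonzero, (\ref{HJB}) is equivalent to
\begin{equation}
m(k,v)\,v^2v'=v\,G(k,v)-\delta rX,\qquad X'=P(k,v), \tag{N}\label{N}
\end{equation}
the two payoffs being recovered from
\begin{equation}
(\delta-r)X_1=E-rX,\qquad(\delta-r)X_2=\delta X-E. \label{Xi}
\end{equation}
At a point where $v\to0$, condition (\ref{BC}) is equivalent to $X\to0$.
\end{proposition}

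\begin{proof}
The third equation of (\ref{HJB}) is $X'=P$. Given this, the sum of the first two is $\delta X_1+rX_2=E$, which is (\ref{Xi}). There remains the equation for $i=2$, which reads
\[
v(X_2'+S_2')=rX_2-r\bigl(\Lambda(k,v)-\Lambda(k,0)\bigr).
\]
Multiply it by $\delta-r$, and substitute (\ref{Xi}) and $(\delta-r)X_2'=\delta P-E_k-mvv'$. The result is the first equation of (\ref{N}). The last claim follows from (\ref{Xi}) and $E(k,0)=0$.
\end{proof}

At $v=0$ a direct computation gives
\begin{equation}
G(k,0)=(u_c+\beta rU_c)(\go_r-f'),\qquad P(k,0)=(u_c/\delta+\beta U_c)(\gu_r-f'), \label{GP}
\end{equation}
where
\begin{equation}
\go_r=\frac{\delta u_c+\beta r^2U_c-u_k-\beta rU_k}{u_c+\beta rU_c},\qquad
\gu_r=\frac{u_c+\beta rU_c-u_k/\delta-\beta U_k}{u_c/\delta+\beta U_c}, \label{gs}
\end{equation}
with all derivatives taken at $(f(k),k)$. These are the functions of \cite{ELZ}.

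For $r=0$ we have $G/m=F$, and the first equation of (\ref{N}) factors as $v\,(vv'-F)=0$. So in the limit the economy either rests or follows the Euler equation. We shall have to find where it does which.

The change $(k,v)\to(-k,-v)$ preserves the form of (\ref{N}) and the identity (\ref{trace}), and it reverses the signs of $G$ and $P$. In local questions we may therefore assume $G(\ki,0)>0$.

\section{The biexponential case}

\subsection{Solving the boundary-value problem}

We need the solutions of (\ref{N}) along which $v$ and $X$ tend to $0$. They are of two kinds, which we call slow and fast. We begin with a linear estimate.

\begin{lemma}\label{Llin}
Let $\psi$ be Lipschitz and vanish only at $\ki$. Let $z$ solve $\psi^2z'=qz+h$ on one side of $\ki$, with $q\ge q_0>0$. For $k<k'$ on that side,
\[
|z(k)|\le|z(k')|\exp\Bigl(-q_0\int_k^{k'}\psi^{-2}\Bigr)+q_0^{-1}\sup_{[k,k']}|h| .
\]
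Suppose that $z=O(|k-\ki|^{-N})$ for some $N$. Then on the left we have $|z(k)|\le q_0^{-1}\sup_{[k,\ki[}|h|$. On either side, if $h\to0$ at $\ki$, then $z\to0$.
\end{lemma}

\begin{proof}
The first inequality follows from the variation of constants formula. Since $|\psi|\le C|k-\ki|$, the exponential decays faster than any power when one endpoint tends to $\ki$. On the left, let $k'\to\ki$. On the right, let first $k\to\ki$ and then $k'\to\ki$.
\end{proof}

Put
\[
\Phi_r(k)=\int_{\ki}^kP(s,0)\,ds .
\]
Let $0<r<\delta$, and let $K=[a,b]$, with $a<\ki<b$, be contained in a fixed compact interval $K_0\subset\Omega$. Suppose that, for some $\gamma>0$,
\begin{equation}
G(k,0)\ge\gamma,\qquad\frac{\Phi_r(k)}{k-\ki}\le-\gamma\qquad\text{on }K. \label{S}
\end{equation}
Dropping the left-hand side of (\ref{N}) suggests the approximate solution
\[
v_*=\delta r\,\Phi_r/G(\cdot,0).
\]
Write $v=v_*y$ and $X=\Phi_r\xi$. Then (\ref{N}), with $X(\ki)=0$, becomes
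\begin{gather}
m\,vv'=G(k,v)-G(k,0)\,\xi/y, \label{y1}\\
\xi(k)=1+\frac1{\Phi_r(k)}\int_{\ki}^k\bigl(P(s,v)-P(s,0)\bigr)ds. \label{y2}
\end{gather}
Equation (\ref{y1}) can also be written
\begin{equation}
v_*^2y'=H(k,y,\xi):=\frac{y\,G(k,v_*y)-\xi\,G(k,0)}{y^2\,m(k,v_*y)}-v_*v_*'\,y. \label{y3}
\end{equation}

Consider the rectangle $\frac12\le y\le\frac32$, $|\xi-1|\le\frac18$. There, $H$ and its derivatives in $(y,\xi)$ differ by $O(|v_*|)$ from those of
\[
\frac{G(k,0)}{m(k,0)}\,\frac{y-\xi}{y^2}.
\]
Also $\partial_y\bigl((y-\xi)/y^2\bigr)=(2\xi-y)/y^3>0$. So if $|v_*|$ is small enough on $K$, we have on this rectangle
\begin{equation}
H(k,\tfrac12,\xi)<0<H(k,\tfrac32,\xi),\qquad H_y\ge1/C,\qquad|H_\xi|\le C. \label{B}
\end{equation}
The constants, and the required smallness, depend on the data, $K_0$ and $\gamma$, but not on $r$ or $K$.

\begin{lemma}[Slow solutions]\label{Lslow}
There is $\eta_0>0$, independent of $r$ and $K$, with the following property. Suppose (\ref{S}) holds and $|v_*|\le\eta_0$ on $K$. Then (\ref{N}) has exactly one solution on $[a,\ki[$ with $X(\ki)=0$ and $\frac12\le y\le\frac32$. It has exactly one such solution on $]\ki,b]$ for each prescribed value $y(b)\in[\frac12,\frac32]$. Together they define a function $v\in C^\infty(K)$, with $v'(\ki)=v_*'(\ki)<0$, whose Taylor series at $\ki$ does not depend on $y(b)$.
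\end{lemma}

\begin{proof}
\textbf{Step 1: Existence and uniqueness.} Fix a continuous function $\xi$ on $K\setminus\{\ki\}$ with $|\xi-1|\le\frac18$. By (\ref{B}), the strip $\frac12\le y\le\frac32$ is invariant for (\ref{y3}) as $k$ decreases. This gives a solution on $]\ki,b]$ with the prescribed $y(b)$. On the left, take the solutions with $y(k_n)=1$, where $k_n\uparrow\ki$. By Ascoli's theorem, a subsequence converges to a solution on $[a,\ki[$ which lies in the strip.

Let $y,\tilde y$ be two such solutions, corresponding to $\xi,\tilde\xi$. Lemma \ref{Llin} and (\ref{B}), applied to $z=y-\tilde y$, give
\[
\|y-\tilde y\|_\infty\le C\|\xi-\tilde\xi\|_\infty
\]
on each side. In particular, $\xi$ determines $y$.

Now define a new function $\xi$ by (\ref{y2}), with $v=v_*y$. By (\ref{S}), it is within $C\eta_0$ of $1$, and it is $C\eta_0$-Lipschitz as a function of $y$. For small $\eta_0$ the composite map is a contraction, separately on each side. Its fixed points are exactly the solutions we want.

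\textbf{Step 2: The first derivative.} By (\ref{y2}), $\xi\to1$ at $\ki$, so that $H(k,1,\xi(k))\to0$. Lemma \ref{Llin}, applied to $z=y-1$, gives $y\to1$. Then (\ref{y1}) gives $vv'\to0$.

\textbf{Step 3: Higher derivatives.} Away from $\ki$ the solution is smooth. Differentiate the first equation of (\ref{N}) $n\ge1$ times, using $X'=P$. We get
\[
m\,v^2v^{(n+1)}=q_nv^{(n)}+R_n(k,v,\dots,v^{(n-1)}),
\]
where $R_n$ is a smooth function and $q_n=G(k,v)+O(|v|+|vv'|)$. By Step 2, $q_n\to G(\ki,0)>0$.

Suppose that $v,\dots,v^{(n-1)}$ have limits at $\ki$ which depend neither on the side nor on $y(b)$. The equation of order $n-1$ shows that $v^{(n)}=O(|k-\ki|^{-2})$. Let $\ell=-\lim R_n/G(\ki,0)$. Lemma \ref{Llin}, applied near $\ki$ to $z=v^{(n)}-\ell$, shows that $v^{(n)}\to\ell$ on both sides. The result follows by induction.
\end{proof}

The smallness condition holds when $r$ is fixed and $K$ is short. It also holds when $K$ is fixed and $r$ is small. We shall use both cases.

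\begin{lemma}[Fast solutions]\label{Lfast}
Let $0\le r<\delta$, $\kappa\in\Omega$ and $G(\kappa,0)>0$. On the right of $\kappa$, (\ref{N}) has exactly one germ of solution with $v<0$ such that $v$, $X$ and $rX/v$ tend to $0$ at $\kappa$. It satisfies
\[
v\sim-\sqrt{\frac{2G(\kappa,0)}{m(\kappa,0)}(k-\kappa)},\qquad v'\to-\infty .
\]
The length of its interval of existence is bounded below, locally uniformly in $\kappa$.
\end{lemma}

\begin{proof}
Put $k=\kappa+s^2$, $v=-s\zeta$, $X=s^2Y$ and $s=e^\tau$. Then (\ref{N}) becomes the smooth system
\[
\frac{ds}{d\tau}=s,\qquad
\frac{d\zeta}{d\tau}=\frac{2}{m\zeta}\Bigl(G+\frac{\delta rsY}{\zeta}\Bigr)-\zeta,\qquad
\frac{dY}{d\tau}=2(P-Y).
\]
It has the fixed point $s=0$, $\zeta=\sqrt{2G(\kappa,0)/m(\kappa,0)}$, $Y=P(\kappa,0)$, with eigenvalues $1,-2,-2$.

A solution as in the statement satisfies $vv'\to G(\kappa,0)/m(\kappa,0)$ and $X'\to P(\kappa,0)$. So it corresponds to an orbit in $s>0$ which tends to the fixed point as $\tau\to-\infty$. Conversely, such an orbit gives a solution as in the statement. There is exactly one such orbit, namely one half of the unstable manifold. This manifold is transversal to $s=0$ and depends smoothly on $\kappa$.
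\end{proof}

\subsection{The classification of local equilibria}

\begin{theorem}\label{T1}
Let $0<r<\delta$, and suppose $f'(\ki)$ differs from $\gu_r(\ki)$ and from $\go_r(\ki)$. An equilibrium converging to $\ki$ exists on some neighbourhood of $\ki$ if and only if $f'(\ki)$ lies between these two numbers.

Suppose $\gu_r(\ki)<f'(\ki)<\go_r(\ki)$. Then all such equilibria coincide near $\ki$ on the left. The possible germs on the right are exactly the following:
\begin{itemize}
\item the one-parameter family of slow solutions, for which $\sigma$ is $C^\infty$ across $\ki$, always with the same Taylor series;
\item the fast solution, which reaches $\ki$ in finite time.
\end{itemize}
If $\go_r(\ki)<f'(\ki)<\gu_r(\ki)$, left and right are exchanged.
\end{theorem}

\begin{proof}
We may assume $G(\ki,0)>0$. By Propositions \ref{P1} and \ref{P2}, we must find the solutions of (\ref{N}) such that $(k-\ki)v<0$ and $v,X\to0$ at $\ki$.

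If $f'(\ki)$ is outside the interval, then $P(\ki,0)>0$ by (\ref{GP}). Just on the left of $\ki$ we have $X<0$ and $v>0$, so that $v'>0$. This contradicts $v\to0$.

If $f'(\ki)$ is inside, then $P(\ki,0)<0$, and Lemma \ref{Lslow} applies on every short interval around $\ki$. It gives the slow solutions. Distinct values of $y(b)$ give distinct germs, by uniqueness for (\ref{N}) where $v\neq0$. Lemma \ref{Lfast} gives the fast solution.

Conversely, take any solution on one side of $\ki$. It has $y>0$, and $\xi\to1$ by (\ref{y2}). By (\ref{B}), near $\ki$ the function $y$ crosses each of the levels $\frac12$ and $\frac32$ at most once. So one of the following cases holds on a whole half-neighbourhood of $\ki$.

\textbf{Case 1:} $y<\frac12$. By (\ref{y1}), $vv'\le-1/(Cy)$. On the right this is impossible, because $v^2$ starts from $0$. On the left it gives $(v^3)'\le-v_*/C$, and hence $v^3\ge(k-\ki)^2/C$. This contradicts $v<v_*=O(|k-\ki|)$.

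\textbf{Case 2:} $\frac12\le y\le\frac32$. The solution is one of those of Lemma \ref{Lslow}.

\textbf{Case 3:} $y>\frac32$. By (\ref{y1}), $(v^2)'\ge1/C$. This is impossible on the left. On the right it gives $v^2\ge(k-\ki)/C$. Hence $X/v\to0$, and the solution is the fast one.
\end{proof}

\subsection{Global equilibrium strategies}

For global results we need the following assumption.
\begin{itemize}
\item[(A)] The utilities $u$ and $U$ depend on $c$ only, with $U'>0$, $u'(0+)=\infty$ and $u'(\infty)=U'(\infty)=0$. Moreover $f''<0$.
\end{itemize}
Under (A), and for $0<r<\delta$, both $\gu_r$ and $\go_r$ take their values in $]r,\delta[$.

\begin{theorem}\label{T2}
Assume (A), let $0<r<\delta$, and suppose that
\begin{equation}
f'>\gu_r\ \text{ on }]0,\ki],\qquad f'<\go_r\ \text{ on }[\ki,k_M[. \label{Hg}
\end{equation}
Then every germ of Theorem \ref{T1} extends to an equilibrium $\sigma$ on $]0,\infty[$. It has finitely many rest points $\ki=\kappa_0<\dots<\kappa_n$, and is $C^\infty$ elsewhere. Put $\kappa_{n+1}=\infty$. The trajectories starting in $]0,\kappa_1[$ converge to $\ki$, and those starting in $[\kappa_j,\kappa_{j+1}[$ converge to $\kappa_j$. On $]0,\ki]$, the strategy $\sigma$ is increasing, and it is the only equilibrium converging to $\ki$.
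\end{theorem}

\textbf{Example 1:} $u=U$, depending on $c$ only. Then
\[
\gu_r=\delta\,\frac{1+\beta r}{1+\beta\delta},\qquad\go_r=\frac{\delta+\beta r^2}{1+\beta r}
\]
are constants, and (\ref{Hg}) reduces to $\gu_r<f'(\ki)<\go_r$. In particular, the local equilibria of \cite{EL2}, with logarithmic utility, extend to all stocks.

\medskip
For the proof we use an effective discount rate, in the spirit of Barro \cite{Bar}. Put $u_1=u$ and $u_2=\beta rU$. On a branch, put
\[
p_i=V_i',\qquad p=p_1+p_2=u_1'(\sigma)+u_2'(\sigma),\qquad\rho=\frac{\delta p_1+rp_2}{p}.
\]
Differentiating $\delta_iV_i=u_i(\sigma)+vp_i$, we get
\begin{equation}
vp_i'=(\delta_i-f')p_i+\bigl(p_i-u_i'(\sigma)\bigr)\sigma'. \label{pi}
\end{equation}
Add these two equations, first with weights $1$ and then with weights $\delta_i$. This gives $v(\ln p)'=\rho-f'$ and
\begin{equation}
A(\sigma)\,v\sigma'=f'-\rho,\qquad v\rho'=(\delta-\rho)(\rho-r)+\bigl(\rho-\bar\rho(\sigma)\bigr)\sigma', \label{rho}
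\end{equation}
where
\[
A=-\frac{u_1''+u_2''}{u_1'+u_2'}>0,\qquad\bar\rho=\frac{\delta u_1'+ru_2'}{u_1'+u_2'}\in\,]r,\delta[ .
\]
Conversely, a solution $(\sigma,\rho)$ of (\ref{rho}) determines $p_1$ and $p_2$, and the functions $V_i=(u_i(\sigma)+vp_i)/\delta_i$ solve (\ref{HJB}). The system (\ref{rho}) is regular as long as $\sigma>0$ and $v\neq0$, even outside $\Omega$. We use it to continue branches.

Note that $vp_i=\delta_iV_i-u_i(\sigma)$ is an average of the future values of $u_i$, minus its present value. Therefore:
\begin{equation}
\begin{array}{c}
\text{if $\sigma$ is strictly increasing between $k$ and the foot of its branch,}\\
\text{then $p_1(k)>0$ and $p_2(k)>0$, that is, $r<\rho(k)<\delta$.}
\end{array}\label{mono}
\end{equation}

\begin{lemma}\label{Lleft}
Assume (A), $0<r<\delta$, $f'(\ki)<\go_r(\ki)$, and $f'>\gu_r$ on $]0,\ki]$. Then the left solution of Theorem \ref{T1} extends to $]0,\ki[$, with $0<\sigma<f$ and $\sigma'>0$.
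\end{lemma}

\begin{proof}
Let $]a,\ki[$ be its maximal interval. We have $\sigma'(\ki)>f'(\ki)>r$. Suppose $\sigma'$ has a largest zero $k_1$. By (\ref{rho}), the function $f'-\rho$ vanishes at $k_1$ and is positive on its right. But by (\ref{rho}) and (\ref{mono}), its derivative at $k_1$ is
\[
f''-(\delta-\rho)(\rho-r)/v<0 .
\]
This is a contradiction. So $\sigma'>0$, $r<\rho<\delta$ and $0<p_i<p$ throughout.

Suppose $a>0$. Since $\sigma$ is monotone, $v(a+)$ exists. If $v(a+)>0$, then $(\ln p)'$ is bounded near $a$, so $\sigma(a+)>0$ and the solution extends beyond $a$. Hence $v(a+)=0$, and $p$ is bounded near $a$. It follows that
\[
\delta_iX_i=u_i(\sigma)-u_i(f)+vp_i\to0\quad\text{at }a .
\]
Since $X'\to P(a,0)<0$, we have $X<0$ near $a$, and then $X_2<0$ by (\ref{Xi}). By concavity, $rX_2\ge v\,(p_2-u_2'(\sigma))$. So $p_2<u_2'(\sigma)$ near $a$, and (\ref{pi}) gives $vp_2'\le(r-f')p_2$. Now $v'<f'$, so that $v\le f'(a)(k-a)$. Therefore
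\[
(\ln p_2)'\le-\frac{f'(\ki)-r}{f'(a)(k-a)} ,
\]
and $p_2\to\infty$ at $a$. This contradicts $p_2<p$.
\end{proof}

\begin{lemma}\label{Lright}
Assume (A), $0<r<\delta$, $\kappa\in\Omega$ and $f'(\kappa)<\delta$. Take a branch on the right of $\kappa$, with foot $\kappa$, which solves (\ref{HJB}) and (\ref{BC}) and has $\sigma'>0$ near $\kappa$. Let $]\kappa,\kappa'[$ be its maximal interval.
\begin{itemize}
\item[(a)] We have $\sigma>f(\kappa)$. On bounded intervals, $\sigma$ has an upper bound which depends neither on $r$ nor on the solution.
\item[(b)] If $\kappa'<\infty$, then $\kappa'\in\Omega$, $v\to0$ at $\kappa'$, and $X$ has a nonpositive limit there.
\item[(c)] If $f'(b)<r<\rho(b)$ at some point $b$ of the branch, then $\kappa'=\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose $\sigma$ returns to the value $f(\kappa)$, for the first time at $k$. Along the trajectory from $k$, consumption is at least $\sigma(k)$. So $vp_i\ge0$ at $k$ for $i=1,2$, which contradicts $v<0<p$.

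By (\ref{mono}), $\rho<\delta$ near $\kappa$. At a point where $\rho=\delta$, (\ref{rho}) would give $\sigma'>0$ and $\rho'<0$. So $\rho<\delta$ throughout, and $(\ln p)'\ge f'-\delta$ wherever $v\le-1$. Wherever $v\ge-1$, we have $p\ge u'(f+1)$. Hence $p$ has a uniform positive lower bound on bounded intervals. Since $p\le u'(\sigma)+\beta\delta U'(\sigma)$, this bounds $\sigma$.

(b) By (a), the payoffs $V_i$ are bounded. If $v$ stayed away from $0$ near $\kappa'$, then the $p_i$ and $\rho$ would be bounded, and the solution would extend. So $v\to0$ along a sequence, and $f(\kappa')\ge f(\kappa)>0$. Thus (\ref{N}) applies up to $\kappa'$, and it shows that $(v^3)'$ and $X'$ are bounded. So $v\to0$, and $X$ has a limit. If this limit were positive, (\ref{N}) would give $v'<0$ near $\kappa'$. This is impossible for a negative function which tends to $0$.

(c) At a point beyond $b$ where $\rho=r$, (\ref{rho}) would give $\sigma'>0$ and $\rho'>0$. So $\rho>r$ on $[b,\kappa'[$, and $A|v|\sigma'\ge r-f'(b)>0$. If $\kappa'$ were finite, then $v\to0$ and $v'\to-\infty$ at $\kappa'$, which is again impossible.
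\end{proof}

When a branch ends, we start a new one from a new rest point, where the value may jump upwards. Piecewise constructions with such jumps have been used for related games in \cite{CW} and \cite{AE}.

\medskip
\begin{proof}[Proof of Theorem \ref{T2}]
On the left, use Lemma \ref{Lleft}. Uniqueness there was shown in the proof of Theorem \ref{T1}.

On the right, slow and fast solutions both have $\sigma'>0$ near $\ki$, so Lemma \ref{Lright} applies. Suppose the branch ends at $\kappa_1<\infty$. Then $\kappa_1\in\Omega$, and $G(\kappa_1,0)>0$ by (\ref{Hg}). We make $\kappa_1$ a rest point, continue with the fast solution whose foot is $\kappa_1$, and repeat.

The set $\{k\ge\ki\mid f'(k)\ge r\}$ is a compact subset of $\Omega$. By Lemma \ref{Lfast}, it contains only finitely many $\kappa_j$. If $f'(\kappa_j)<r$, then $f'<r<\rho$ just on the right of $\kappa_j$, by (\ref{mono}). By Lemma \ref{Lright}(c), this branch is unbounded. So the construction stops.

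The resulting $\sigma$ is continuous, and Lemma \ref{Lright}(b) gives the sign condition of Proposition \ref{P1}. Hence $\sigma$ is an equilibrium.
\end{proof}

One cannot always achieve $n=0$.

\begin{proposition}\label{Pex}
Let $u=U=\ln c$, and fix any $\beta>0$ and $0<r<\delta$. There are a function $f(k)=Bk^\nu-k$, with $0<\nu<1$, and a point $b>1$, such that (\ref{Hg}) holds with $\ki=1$, but no equilibrium on $[1,b]$ converges to $1$.
\end{proposition}

\begin{proof}
Choose $\gu_r<R_2<R_1<\go_r$. Define $B$ by $f'(1)=R_1$, and $b$ by $f'(b)=R_2$. As $\nu\to1$, the value $f(1)$ stays bounded, while $b\to\infty$ and $f(b)\ge R_2b$.

Suppose there is such an equilibrium. Since $v<0$ and $P_v>0$, we have on $]1,b]$
\[
X'\le P(k,0)=\frac{1+\beta r}{f}\Bigl(1-\frac{f'}{\gu_r}\Bigr)\le-\Bigl(\frac1{\gu_r}-\frac1{R_2}\Bigr)\frac{f'}{f}.
\]
By (\ref{Xi}) and $E\ge0$, it follows that
\[
(\delta-r)X_1(b)\ge r\Bigl(\frac1{\gu_r}-\frac1{R_2}\Bigr)\ln\frac{f(b)}{f(1)} .
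\]
On the other hand, the trajectory from $b$ is decreasing, so (\ref{dyn}) gives $\delta\int_0^\infty e^{-\delta t}c\,dt\le f(b)+\delta b$. By Jensen's inequality, $\delta X_1(b)\le\ln(1+\delta/R_2)$. These two bounds are incompatible when $\nu$ is close to $1$.
\end{proof}

\section{The Chichilnisky criterion}

\subsection{Passing to the limit}

If $f'(\ki)$ lies outside the closed interval between $\gu_0(\ki)$ and $\go_0(\ki)$, Theorem \ref{T1} shows that, for small $r$, no equilibrium converges to $\ki$ from both sides. We now treat the interior of this interval. Up to a reflection, we may assume that
\begin{equation}
\gu_0(\ki)<f'(\ki)<\go_0(\ki). \label{H0}
\end{equation}

For $r=0$, the equation for $v$ in (\ref{N}) is (\ref{Eu}), and it does not involve $X$. If $f'(\kappa)<\go_0(\kappa)$, the fast solution with foot $\kappa$ is then the one-sided Chichilnisky strategy of \cite{ELZ}.

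Let $]k_-,k_+[$ be the largest open subinterval of $\Omega$ containing $\ki$ on which $f'<\go_0$ and on which $\Phi_0$ vanishes only at $\ki$. We call $k_-$ \emph{passable} if $k_-\in\Omega$, $\Phi_0(k_-)>0$, and $k_-$ is a simple zero of $\go_0-f'$. In that case $(k_-,0)$ is a saddle of the Ramsey problem.

For $\kappa\ge\ki$ in $\Omega$ with $f'(\kappa)<\go_0(\kappa)$, define a drift $w^\kappa$ as follows.
\begin{itemize}
\item On $]k_-,\kappa]$, it is zero.
\item On the right of $\kappa$, it is the fast solution for $r=0$, continued by (\ref{Eu}) as far as possible in $\Omega$ with $w^\kappa<0$.
\item If $k_-$ is passable, then at $k_-$ and on its left it is the Ramsey branch, continued as far as possible with $0<w^\kappa<f$.
\end{itemize}
Thus $w^\kappa$ is continuous on an open interval $D^\kappa$. Put
\[
\sigma^\kappa=f-w^\kappa,\qquad W^\kappa(k)=S(\ki)+\int_{\ki}^ku_c(\sigma^\kappa(s),s)\,ds .
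\]
For $\kappa=\ki$, on the right of $\ki$, these are the strategy of \cite[Theorem 15]{ELZ} and its value.

\begin{theorem}\label{T3}
Assume (\ref{H0}), and let $\ki\le\kappa<k_+$. Let $K=[a,b]$ be any compact interval in $D^\kappa$ with $a<\ki$ and $b>\kappa$. For every small $r>0$, the criterion $I_r$ has a $C^\infty$ equilibrium $\sigma_r$ on $K$, converging to $\ki$, whose value $V^{(r)}$ satisfies
\[
\|\sigma_r-\sigma^\kappa\|_{C^0(K)}+\|V^{(r)}-W^\kappa\|_{C^1(K)}\le
\begin{cases}Cr&\text{if }a>k_-,\\ C\sqrt r&\text{if }a\le k_-.\end{cases}
\]
In the second case the rate is sharp: for small $r$, every equilibrium $\sigma$ on $K$ converging to $\ki$ satisfies $\|\sigma-\sigma^\kappa\|_{C^0(K)}\ge\sqrt r/C$.
\end{theorem}

\begin{proof}
Write $w=w^\kappa$. We construct a solution $(v,X)$ of (\ref{N}) on $K$, and estimate $v-w$. By Propositions \ref{P1} and \ref{P2}, $\sigma_r=f-v$ will be an equilibrium. The estimate on its value will follow from $V^{(r)}(\ki)=S(\ki)$ and
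\[
(V^{(r)})'=(u_c+\beta rU_c)(\sigma_r,k).
\]
All constants below are independent of $r$.

\textbf{Step 1: The slow part.} If $a>k_-$, put $a'=a$. Otherwise fix any $a'\in\,]k_-,\ki[$. Fix $b'$ with $\kappa<b'<\min(b,k_+)$. The functions $G$ and $P$ are smooth in $r$. So for small $r$, (\ref{S}) holds on $[a',b']$ with a fixed $\gamma$, and $v_*=O(r)$.

Put $\kappa_r=\kappa+r^2$, and take the slow solution of Lemma \ref{Lslow} on $[a',\kappa_r]$ with $y(\kappa_r)=\frac32$. On this interval, both $v$ and $w$ are $O(r)$.

\textbf{Step 2: Leaving the slow part.} Continue the solution to the right. By (\ref{y2}), there is $\eta_1>0$ such that, as long as $k\le b'$ and $|v|$ has not exceeded $\eta_1$ on $[\ki,k]$,
\[
|\xi-1|\le\tfrac18,\qquad|G(k,v)/G(k,0)-1|\le\tfrac18 .
\]
In this range (\ref{B}) keeps $y\ge\frac32$, so $0<\xi/y\le\frac34$, and (\ref{y1}) gives
\[
1/C\le(v^2)'\le C .
\]
Hence there is a fixed $d>0$ such that the solution exists on $[\kappa_r,\kappa+d]$, with $|v|<\eta_1$ and $v^2\ge(k-\kappa_r)/C$.

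Put $z=v^2-w^2$. We have $G/m=F+O(r)$, the function $X$ is bounded, and $|v-w|\le|z|/|v|$. So (\ref{N}) and (\ref{Eu}) give
\[
|z'|\le C\Bigl(|v-w|+r+\frac r{|v|}\Bigr)\le C\,\frac{|z|+r}{\sqrt{k-\kappa_r}},\qquad|z(\kappa_r)|\le Cr^2 .
\]
By Gronwall's inequality,
\[
|z|\le C\bigl(r^2+r\sqrt{k-\kappa_r}\bigr)\le Cr\sqrt{k-\kappa}.
\]
Since $|w|\ge\sqrt{k-\kappa}/C$, we get $|v-w|\le Cr$ on $[\kappa_r,\kappa+d]$.

On $[\kappa+d,b]$, the function $w$ stays away from $0$, so (\ref{N}) is a regular perturbation of the system with $r=0$. Hence the solution extends to $b$, with the same estimate. This proves the theorem when $a>k_-$.

\textbf{Step 3: Crossing the saddle.} Now let $k_-$ be passable. We may assume $a<k_-$. Choose $d>0$ so small that $w'\le0$ and $W^\kappa-S>0$ on $[k_--d,a']$, and that $\partial_vF\ge\delta/2$ near the graph of $w$ over $|k-k_-|\le d$. This is possible by (\ref{trace}), and because $W^\kappa-S=\Phi_0$ on $[k_-,\ki]$. At $k_-$, the symbol $w'$ denotes the right derivative.

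We have $F(k,w)=ww'$ for $k\le k_-$, and $F(k,w)>0=ww'$ on $]k_-,a']$. So for all small $\eta>0$,
\begin{equation}
\begin{aligned}
F(k,w+\eta)&\ge ww'+\eta/C&&\text{on }[k_--d,a'],\\
F(k,w-\eta)&\le ww'-\eta/C&&\text{on }[k_--d,k_-].
\end{aligned}\label{bar}
\end{equation}
Take $\eta=M\sqrt r$, where $M$ will be chosen large. Continue the solution to the left of $a'$, as long as $v>0$ and $|v-w|<\eta$. In this range $X=W^\kappa-S+O(\eta)$. So, once $r$ is small, we have $1/C\le X\le C$, and (\ref{N}) gives
\begin{equation}
F(k,v)-Cr-Cr/v\le vv'\le F(k,v)+Cr, \label{two}
\end{equation}
with constants independent of $M$. There are three ways in which the continuation could stop before $k_--d$.

First, $v$ could tend to $0$. But $X\ge1/C$, so for fixed $r$ the system (\ref{N}) gives $v'<0$ wherever $v$ is small enough. Thus $v$ cannot tend to $0$ as $k$ decreases.

Second, we could reach a point where $v=w+\eta$. There $v'\le w'\le0$, so $vv'\le ww'$. But (\ref{bar}) and (\ref{two}) give $vv'\ge ww'+\eta/C-Cr-Cr/\eta$, which exceeds $ww'$ if $M$ is large.

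Third, we could reach a point where $v=w-\eta>0$. There $k<k_-$ and $v'\ge w'$, so $vv'\ge vw'\ge ww'$. But (\ref{bar}) and (\ref{two}) give $vv'\le ww'-\eta/C+Cr<ww'$.

So the solution reaches $k_--d$, with $|v-w|\le M\sqrt r$. On $[a,k_--d]$ the perturbation is regular, and the estimate persists with a larger constant.

\textbf{Step 4: Sharpness.} By Theorem \ref{T1} and uniqueness for (\ref{N}), every equilibrium on $K$ converging to $\ki$ has the drift $v$ on $[a,\ki]$. On the interval $[k_-,k_-+\sqrt r]$ we have $w=0$ and $X\ge1/C$. We also have $|G(k,v)|\le C\sqrt r$ there, because $F(k_-,0)=0$.

Let $\mu\sqrt r$ be the maximum of $v$ on this interval. By (\ref{N}), $(v^3)'\le(C\mu-1/C)r$. Integrating, we get
\[
0<v(k_-+\sqrt r)^3\le(\mu^3+C\mu-1/C)\,r^{3/2}.
\]
So $\mu$ is bounded away from $0$.
\end{proof}

The theorem explains why the strategies of \cite{ELZ} are one-sided. Just on the left of $\ki$, the equilibria of $I_r$ do exist on a fixed interval, but they move at a speed of order $r$, and their limit is rest.

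Resting there is not an equilibrium for $I_0$. Indeed, for the strategy $\sigma=f$, the limit of (\ref{quot}) has derivative $-P(k,0)\ne0$ with respect to the drift of the deviation, at drift zero. The slow motion survives only in the value, since $W^\kappa=S+\Phi_0$ on $]k_-,\kappa]$.

\subsection{The global picture}

Now assume (A). Then $\go_0=\delta$, and we define $\ku$ by $f'(\ku)=\delta$. We suppose that
\begin{equation}
\ki>\ku,\qquad f'>\gu_0\ \text{ on }[\ku,\ki]. \label{H1}
\end{equation}
Then (\ref{H0}) holds, and $k_-=\ku$ is passable.

\begin{theorem}\label{T4}
Assume (A) and (\ref{H1}). Then $D^\kappa=\Omega$ for every $\kappa\ge\ki$ in $\Omega$. Let $b\in\Omega$, with $b>\ki$.
\begin{itemize}
\item[(i)] Let $\ki\le\kappa<\min(k_+,b)$. For small $r$, the criterion $I_r$ has a $C^\infty$ equilibrium $\sigma_r$ on $]0,b]$, converging to $\ki$, with $\sigma_r=\sigma^\kappa+O(\sqrt r)$ on compact sets. If $f'(b)\le0$, it extends to a $C^\infty$ equilibrium on $]0,\infty[$, all of whose trajectories converge to $\ki$.
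\item[(ii)] Conversely, let $r_n\to0$, with $r_n>0$, and let $\sigma_n$ be any equilibria for $I_{r_n}$ on $]0,b]$ converging to $\ki$. Then a subsequence converges locally uniformly to some $\sigma^\kappa$, where $\ki\le\kappa\le b$ and $\Phi_0\le0$ on $[\ki,\kappa]$.
\item[(iii)] For $k\le\ku$, the value of $\sigma_n$ at $k$ tends to $I_0^R(k)+\Phi_0(\ku)$, where $I_0^R(k)$ is the value of $I_0$ along the Ramsey path from $k$. Moreover $\Phi_0(\ku)>0$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1: The limit strategies.} Under (A), equation (\ref{Eu}) reads
\[
w\,(\ln u'(\sigma))'=\delta-f' .
\]
So $\sigma^\kappa$ is increasing on the left of $\ku$ and on the right of $\kappa$. Suppose $D^\kappa$ has an endpoint in $\Omega$. If $w\to0$ there, then $w'\to-\infty$, which is incompatible with the sign of $w$. Otherwise $(\ln u'(\sigma))'$ is bounded near the endpoint. Then $\sigma$ tends neither to $0$ nor to $\infty$, and the solution extends. Hence $D^\kappa=\Omega$.

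\textbf{Step 2: Proof of (i).} Apply Theorem \ref{T3} on an interval $[a,b]$ with $a<\ku$. For small $r$ we have $f'>\gu_r$ on $[\ku,\ki]$, by (\ref{H1}). The same holds on $]0,\ku]$, because $\gu_r<\delta$. So Lemma \ref{Lleft} extends $\sigma_r$ to $]0,b]$. The solution on the left of $\ki$ is unique, so the estimate of Theorem \ref{T3} applies to it on every compact set.

Since $w^\kappa(b)\ne0$, the system (\ref{N}) shows that $\sigma_r'(b)\to(\sigma^\kappa)'(b)$. By (\ref{rho}) and the Euler equation, $\rho(b)\to\delta$. If $f'(b)\le0$, we therefore have $f'(b)<r<\rho(b)$ for small $r$, and Lemma \ref{Lright}(c) applies.

\textbf{Step 3: Proof of (ii).} On the left of $\ki$, convergence follows from uniqueness and from (i). Let $(v_n,X_n)$ be the solution of (\ref{N}) associated with $\sigma_n$. By Theorem \ref{T1} and Lemma \ref{Lright}(a), we have $f(\ki)\le\sigma_n\le C$ on $[\ki,b]$. So $X_n$ and $v_n^3$ are uniformly Lipschitz there, by (\ref{N}). Along a subsequence, $v_n$ and $X_n$ converge uniformly to limits $v\le0$ and $X$.

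Where $v<0$, the limit solves (\ref{Eu}). A component of $\{v<0\}$ cannot have a zero of $v$ as its right endpoint, because $(v^2)'$ would tend to $2F(k,0)>0$ there. So there is $\kappa\in[\ki,b]$ such that $v=0$ on $[\ki,\kappa]$ and $v<0$ on $]\kappa,b]$. By the uniqueness in Lemma \ref{Lfast}, $v=w^\kappa$.

On $[\ki,\kappa]$ we have $X=\Phi_0$. Suppose $\Phi_0>0$ on some subinterval. Then, on a smaller subinterval and for large $n$, we have $X_n>0>v_n$, and (\ref{N}) gives $v_nv_n'\ge G/m\ge1/C$. This contradicts $v_n\to0$.

\textbf{Step 4: Proof of (iii).} By uniqueness on the left and Theorem \ref{T3}, the values tend to
\[
W^{\ki}(k)=\Phi_0(\ku)+S(\ku)+\int_{\ku}^ku'(\sigma^{\ki}(s))\,ds .
\]
Apply Propositions \ref{P1} and \ref{P2}, with $r=0$, to the Ramsey branch with foot $\ku$. They show that the last two terms add up to $I_0^R(k)$. Finally, $\Phi_0(\ku)>0$ by (\ref{GP}) and (\ref{H1}).
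\end{proof}

So the limits $r\to0$ and $t\to\infty$ do not commute. For every small $r>0$, an economy starting below $\ku$ passes $\ku$ and converges to $\ki$. Under the limit strategy it converges to $\ku$, as it does in \cite{AE}. The gain $\Phi_0(\ku)$ from the slow second stage does not vanish with $r$.

We conclude with two more examples.

\medskip
\textbf{Example 2:} $u=U$, under assumption (A).

With the weight $\alpha$ of \cite{ELZ}, we have $\gu_0=(1-\alpha)\delta$. Condition (\ref{H1}) is then exactly their condition $(1-\alpha)\delta<f'(\ki)<\delta$. Moreover,
\[
\Phi_0(k)=\int_{\ki}^ku'(f(s))\Bigl(1-\frac{f'(s)}{(1-\alpha)\delta}\Bigr)ds .
\]
The integrand changes sign only at the point $\overline k$ where $f'(\overline k)=(1-\alpha)\delta$. So $k_+>\overline k$, and $k_+$ is determined by an equal-area rule whenever $\Phi_0$ returns to zero.

By Theorem \ref{T4}, the threshold $\kappa$ of any limit lies in $[\ki,k_+]$, and every $\kappa\in[\ki,k_+[$ occurs. Thus the steady state $\ki$ does not determine the limit. Some limits even rest at stocks above $\overline k$, outside the interval of \cite{ELZ}.

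\medskip
\textbf{Example 3:} $u=u(c)$ and $U=U(k)$.

Here $\go_0=\delta$ and $\gu_0=\delta-\beta\delta\,U'(k)/u'(f(k))$. Assumption (A) fails, but Theorem \ref{T3} applies at every $\ki$ where $f'$ lies strictly between these two values. If $U'>0$, the slow motion takes place on the left of $\ki$, and is a slow accumulation of capital. If $U'<0$, as when capital pollutes, the picture is reflected, and for small $r$ a stock slightly above $\ki$ is slowly run down.

\end{document}
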